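# How Many Minimum-Volume Ellipsoids Are Excess-Mass Ellipsoids?

Claude

*Autonomous unpublished manuscript*

**Abstract:** At each level, the excess-mass ellipsoid of a sample is the smallest ellipsoid containing $k$ of the $n$ observations, for some $k$. We count the values of $k$ that are selected on an interval of levels. In any fixed dimension, for smooth, strictly decreasing elliptical densities that satisfy growth conditions at the mode and in the tail, the count is asymptotically normal, with mean and asymptotic variance proportional to $n^{1/3}$. The normal and $t$ distributions are covered, and the density enters the constants through one explicit integral. The limiting maximizer of a Gaussian field with quadratic drift is shown to be a step function of the level. In two or more dimensions a positive fraction of consecutive ellipsoids are not nested, and a one-dimensional identity of Groeneboom for the rate of steps becomes a strict inequality.

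keywords: excess mass, minimum-volume ellipsoid, concave majorant, cube-root asymptotics, Gaussian process, quadratic drift, central limit theorem.

## 1 Introduction

Hartigan (1987) and Müller and Sawitzki (1991) estimate the $\alpha$-level contour of a density by maximizing empirical probability minus $\alpha$ times volume. Nolan (1991) carried out the maximization over ellipsoids and found a cube-root limit for the resulting excess-mass ellipsoid (EME). She also observed that if $MVE_k$ is the ellipsoid of least volume containing $k$ observations, then

$$H_n(\alpha):=\sup_E\,[P_n(E)-\alpha V(E)]=\max_k\,[k/n-\alpha V(MVE_k)].\tag{1}$$

Every EME is therefore a minimum-volume ellipsoid.

This paper concerns the converse. As $\alpha$ runs over $(0,\infty)$, how many of the minimum-volume ellipsoids are used? For the elliptical densities specified in Section 2, the number $N_n$ used on an interval of levels is asymptotically normal, with mean about $\kappa_dIn^{1/3}$ and asymptotic variance $\sigma_d^2In^{1/3}$. The positive constants $\kappa_d$ and $\sigma_d$ depend only on the dimension, and

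$$I=\int_0^\infty\big(f'(v)^2/f(v)\big)^{1/3}\,dv,\tag{2}$$

where $f(v)$ is the height of the density on the contour that encloses volume $v$.

Earlier limit theorems for these ellipsoids treat one level or one mass at a time. See Nolan (1991), Davies (1992) and Berthet and Einmahl (2022), and the general theory of Kim and Pollard (1990). Polonik (1998) relates the whole family of excess-mass sets to a concave majorant. In that language, $N_n$ counts the corners of the least concave majorant of the points $(V(MVE_k),k/n)$.

The closest results are one-dimensional. Groeneboom (2011) proved a central limit theorem for the number of vertices of the concave majorant of Brownian motion with parabolic drift, and sketched its transfer to the Grenander estimator on a compact interval. His proof rests on the monotonicity and the Markov property of the location of the maximum, and on Airy-function formulas for its jumps. For $d\ge2$ the ellipsoids are not nested and no such description is available. We know of no earlier result on the order of $N_n$ in that case.

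A heuristic explains the rate. Changing $\alpha$ by $n^{-1/3}$ moves the contour by as much as its sampling error, so the levels fall into about $n^{1/3}$ nearly independent windows. The difficulty is to bound the count in one window. Across a window the EME gains about $n^{2/3}$ observations, and weak convergence does not prevent it from gaining them in a great many tiny steps.

We exclude this in two ways. First, a large family of separated ellipsoids contains a long chain that is ordered over some cap of the sphere, and independent counts between its members make a near tie unlikely. Second, pushing the observations just outside an EME slightly outward costs little likelihood and eliminates its close competitors. Perturbing the data in favor of the winner is a familiar way to control near ties; see Nazarov (2003) and Beier and Vöcking (2006). Here it works because ellipsoids can be interpolated linearly.

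Section 2 gives the definitions. Section 3 states the result on $N_n$, and Section 4 describes the limiting path. Section 5 contains the estimates on near ties. The theorems are proved in Section 6.

## 2 The Set-up

Let $P_n$ be the empirical distribution of $n$ independent observations from a distribution $P$ with density $p$ on $\mathbb R^d$, where $d\ge1$ is fixed. Ellipsoids are closed, and flat ones are allowed in (1). The function $H_n$ is convex and piecewise linear, and it is constant for large $\alpha$.

**Definition:** *A vertex is an ellipsoid of positive volume that attains (1) for all $\alpha$ in an interval of positive length. The number of vertices is $N_n$.* □

A finite set that spans $\mathbb R^d$ affinely has a unique enclosing ellipsoid of least volume. When the set consists of observations, call this a *covering ellipsoid*. A *basis* is a minimal set of observations with the same covering ellipsoid; it lies on the boundary. Every EME of positive volume is a covering ellipsoid.

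**2.1. Lemma:** *Almost surely, each covering ellipsoid has only one basis, and different covering ellipsoids have different volumes.*

**Proof:** A second basis would put an observation on the boundary of an ellipsoid determined by other observations, which has probability zero.

If $E\ne E'$ have equal volumes, uniqueness gives a basis point $x$ of $E$ outside $E'$. Fix the other observations and move $x$ along a ray from another basis point of $E$. If two positions give the same covering volume, they give the same ellipsoid, and the nearer position is interior to it. So on each ray at most one position makes $x$ a basis point with covering volume $V(E')$. Apply Fubini's theorem. □

Thus $N_n$ is almost surely the number of kinks of $H_n$. If $E$ and $E'$ are maximizers over a common class at levels $\alpha$ and $\alpha'$, and $\Delta V=V(E')-V(E)>0$, then

$$\alpha\,\Delta V\ \ge\ P_n(E')-P_n(E)\ \ge\ \alpha'\Delta V>0.\tag{3}$$

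So volume and content increase together as the level falls, and $\Delta V\ge1/(n\alpha)$.

We parametrize the ellipsoids near a given ellipsoid $E_0$ of volume $v$ as follows. Take affine coordinates in which $E_0$ is the unit ball, and put $u=x/|x|$ and $t=|x|^d-1$. Volume is then $v\,du\,dt$, where $du$ is the uniform probability on the unit sphere $\mathbb S$.

Let $\mathcal Q$ be the space of polynomials $q(x)=x'Ax+z'x$ with $A$ symmetric. It has dimension $m=d(d+3)/2$. We identify $q$ with its restriction to $\mathbb S$, so that $\mathcal Q$ contains the constants. Write $\bar q=\int q\,du$, write $\|q\|_1$ and $\|q\|_2$ for the norms in $L^1(du)$ and $L^2(du)$, and let $\|q\|$ be the maximum norm in a fixed basis. Put

$$\Phi_q(x)=|x|^2-1-\tfrac2d\,q(x),\qquad E[q]=\{x:\Phi_q(x)\le0\}.$$

For a small enough $c_0=c_0(d)$, the following facts hold on $\|q\|\le c_0$. By the implicit function theorem, $E[q]=\{t\le t_q(u)\}$, where $t_0=0$ and

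$$|t_q(u)-t_{q'}(u)-(q-q')(u)|\le C\max(\|q\|,\|q'\|)\,\|q-q'\|.\tag{4}$$

Hence $V(E[q]\,\triangle\,E[q'])\asymp v\|q-q'\|$. Every ellipsoid $E$ with $V(E\triangle E_0)/v$ small enough is of the form $E[q]$. Finally, $V(E[q])$ is convex in $q$. Indeed it equals $v(\det M)^{-1/2}(1+z'M^{-1}z/d^2)^{d/2}$ with $M=\mathrm{Id}-2A/d$, and this has a positive definite Hessian at $q=0$.

## 3 The Number of Excess-Mass Ellipsoids

**3.1. Theorem:** *Suppose*

*(i) in suitable affine coordinates $p(x)=f(V\{y:|y|\le|x|\})$, where $f$ is positive and continuously differentiable on $(0,\infty)$, and $f'<0$;*

*(ii) the function $\gamma(v)=-vf'(v)/f(v)$ satisfies $\gamma(v)\asymp v^{\beta_0}$ as $v\to0$, for some $\beta_0>0$;*

*(iii) $\gamma(v)\asymp v^{\beta_1}$ as $v\to\infty$, for some $\beta_1\ge0$, and $\liminf_{v\to\infty}\gamma(v)>1$.*

*Then*

$$\frac{\mathbf EN_n}{n^{1/3}}\to\kappa_dI,\qquad\frac{N_n-\mathbf EN_n}{n^{1/6}}\to N(0,\sigma_d^2I)\quad\text{in distribution},$$

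*where $I$ is given by (2), and $\kappa_d,\sigma_d\in(0,\infty)$ depend only on $d$.* □

The integral $I=\int(vf\gamma^2)^{1/3}dv/v$ is affine invariant, and it is finite by (ii) and (iii).

**3.2. Example.** The normal distribution satisfies the conditions with $\beta_0=\beta_1=2/d$. Every multivariate $t$ distribution satisfies them with $\beta_0=2/d$ and $\beta_1=0$. For the normal, the substitution $s=|x|^2/2$ gives

$$I=3^{(d+4)/6}\,\Gamma\big(\tfrac{d+4}6\big)\,\Gamma\big(\tfrac d2\big)^{-1/3}.$$

A bivariate normal sample therefore has about $3\kappa_2n^{1/3}$ vertices. □

## 4 The Limiting Path

Let $W$ be Gaussian white noise on $\mathbb S\times\mathbb R$ with intensity $du\,dt$. For $\theta\in\mathcal Q$ put

$$Z(\theta)=W\{0<t<\theta(u)\}-W\{\theta(u)<t<0\}.$$

Then $Z(\theta)-Z(\theta')$ has variance $\|\theta-\theta'\|_1$. For real $a$ define

$$\Theta(a)=\arg\max_{\theta}\,\big[Z(\theta)-\tfrac12\|\theta\|_2^2+a\bar\theta\big].\tag{5}$$

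For each $a$ the maximizer exists and is almost surely unique (Kim and Pollard 1990, Lemmas 2.5 and 2.6). Shifting $W$ in $t$ shows that $\Theta(a)-a$ is stationary.

To connect (5) with the sample, let $E_0$ be the contour ellipsoid of volume $v$, and set

$$h=\big(nvf(v)\gamma(v)^2\big)^{-1/3},\qquad w=\gamma(v)h.\tag{6}$$

Define $\Theta_n(a)$ by requiring $E[h\Theta_n(a)]$ to be the largest EME at level $f(v)e^{-aw}$. For bounded $a$ this is possible with probability tending to one.

**4.1. Theorem:** *The process $\Theta$ has a version that is a right-continuous step function. The number $\Xi(a,b]$ of its jumps in $(a,b]$ has moments of all orders. Under the conditions of Theorem 3.1, for fixed $v$ and on any bounded interval, the list of jump times and successive values of $\Theta_n$ converges in distribution to that of $\Theta$.* □

The constants of Theorem 3.1 are

$$\kappa_d=\mathbf E\,\Xi(0,1],\qquad\sigma_d^2=\sum_{i\in\mathbb Z}\operatorname{cov}\big(\Xi(0,1],\,\Xi(i,i+1]\big).$$

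For $d=1$ the sphere has two points, and the two coordinates of $\Theta$ are independent. Each maximizes a standard Brownian motion minus $2^{-3/2}(t-a)^2$. Groeneboom (2011, Theorem 1.3, Lemma 2.4 and Remark 2.5) then gives $\kappa_1\approx2.108$, $\sigma_1^2\approx1.03$, and the identity $\kappa_1=2\mathbf E\|\Theta(0)\|_2^2$. We have no closed form for $d\ge2$, where that identity fails.

**4.2. Theorem:** *Let $\Delta$ range over the jumps of $\Theta$ in $(0,1]$. Then $\bar\Delta>0$ almost surely, and*

$$\mathbf E\sum\|\Delta\|_1/\bar\Delta\ \le\ 2\,\mathbf E\|\Theta(0)\|_2^2.\tag{7}$$

*If $d\ge2$, then with positive probability some $\Delta$ changes sign on $\mathbb S$, so $\kappa_d<2\mathbf E\|\Theta(0)\|_2^2$. If also the conditions of Theorem 3.1 hold, there is a $c>0$ such that, with probability tending to one, at least $cn^{1/3}$ pairs of consecutive vertices are not nested.* □

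## 5 Near Ties

Assume the conditions of Theorem 3.1 and take $n$ large. Fix $T\ge1$. Constants $c,C$ may depend on $d$, $f$, $T$ and on exponents named in a statement.

Unless stated otherwise, the sample is replaced by a Poisson process $\eta$ with intensity $\mu=nP$. Write $\bar\eta=\eta-\mu$. The *score* of $E$ at level $\lambda=n\alpha$ is $\eta(E)-\lambda V(E)$. An event is *negligible* if its probability is $O(n^{-\nu})$ for every $\nu$.

The sample is $\eta$ conditioned on $\eta(\mathbb R^d)=n$, so negligible events remain negligible for it. If $P(B)$ is bounded away from 1, the law of the sample restricted to $B$ has the density

$$\psi_n(\eta(B)),\qquad\psi_n(k)=\frac{\mathbf P\{\eta(B^c)=n-k\}}{\mathbf P\{\eta(\mathbb R^d)=n\}}\le C,\tag{8}$$

with respect to the law of $\eta$ restricted to $B$.

Ellipsoids and differences of two ellipsoids form a Vapnik–Chervonenkis class. Apply the relative deviation inequalities (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1) conditionally on $\eta(\mathbb R^d)$. They show that, outside a negligible event, all such sets $D$ satisfy

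$$|\bar\eta(D)|\le\sqrt{\mu(D)}\,\log n+\log^2n.\tag{9}$$

A *frame* consists of an ellipsoid $E_0$ of volume $v$ and positive numbers $\lambda,h,w$ with $w\le1$ and $\lambda vhw^2=1$. In a frame we write $E_\theta=E[h\theta]$, we refer to $\lambda e^{-aw}$ as level $a$, and we put

$$Y_a(\theta)=w\big[\eta(E_\theta)-\eta(E_0)-\lambda e^{-aw}(V(E_\theta)-v)\big].$$

For $Rh\le c_0$ let $\mathcal D_R=\{\|\theta\|\le R\}$. Let $\mathcal V_R$ be the set of $\theta\in\mathcal D_R$ such that $E_\theta$ is a covering ellipsoid and $\theta$ maximizes $Y_a$ over $\mathcal D_R$ for some $|a|\le T$. We have $\lambda|V(E_\theta)-V(E_{\theta'})|\le Cw^{-2}\|\theta-\theta'\|$. So (3) and Lemma 2.1 give

$$\mathcal V_R\text{ is }cw^2\text{-separated, and a cube of side }\rho\text{ holds at most }1+C\rho w^{-2}\text{ members.}\tag{10}$$

**5.1. Lemma:** *Suppose $\lambda/2\le np\le2\lambda$ on $E_\theta\triangle E_0$ for all $\theta\in\mathcal D_R$. Let $\delta,\nu>0$ and $0<r\le\min(1/2,1/R)$. Then, with probability at least $1-Cr^\nu$, every $r$-separated subset of $\mathcal V_R$ has at most $C(1+R)^mr^{-\delta}$ members.*

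**Proof:** All cubes are intersected with $\mathcal D_R$. Call a cube occupied if it meets $\mathcal V_R$. Divide a cube $Q$ of side $\rho$ into $K^m$ equal subcubes.

There is a finite family of caps $U\subset\mathbb S$ such that, for every $q\in\mathcal Q$, either $q$ or $-q$ is at least $c\|q\|$ on one of them. Any collection of subcubes contains a fixed fraction whose mutual distances exceed a large constant times $\rho/K$. Enumerate these, and color each pair by a cap and a sign for the difference of their centers.

By Ramsey's theorem and (4), with $c_0$ small, for each $\ell$ there is an $L$, *not depending on $K$*, with the following property. Any $L$ subcubes include $Q_0,\dots,Q_\ell$ such that, for one cap $U$,

$$t_{h\theta'}(u)-t_{h\theta}(u)\ge h\rho/K\qquad(u\in U,\ \theta\in Q_{i-1},\ \theta'\in Q_i).$$

Fix such a chain and put

$$S_i=\Big\{(u,t):u\in U,\ \sup_{Q_{i-1}}t_{h\theta}(u)<t<\inf_{Q_i}t_{h\theta}(u)\Big\}.$$

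These strips are disjoint, and $\mu(S_i)\ge c\rho/(Kw^2)$. An ellipsoid from $Q_j$ contains $S_i$ if $i\le j$ and misses it otherwise. Let $M_i=\sup_{Q_i}Y_0$. Given $\eta$ off the strips, $M_i-M_{i-1}$ is a constant plus $w\eta(S_i)$.

The function $Y_a-Y_0$ oscillates by at most $C\rho$ on $Q$. So if all the $Q_i$ are occupied, then $|M_i-M_{i-1}|\le C\rho$ for every $i$. The $\eta(S_i)$ are independent, with point probabilities at most $\mu(S_i)^{-1/2}$. Summing over chains gives

$$\mathbf P\{Q\text{ has at least }L\text{ occupied subcubes}\}\le C_{K,\ell}\big(\sqrt\rho+w/\sqrt\rho\big)^\ell.$$

Put $\delta'=\delta/(m+2)$. Start with a grid of side $r^{\delta'}$, and subdivide until the side falls below $\max(r,w^2r^{-\delta'})$. At most $Cr^{-2m}$ cubes are subdivided, and for each of them the last bound is at most $C_{K,\ell}\,r^{\delta'\ell/2}$. Choose $\ell$ with $\delta'\ell/2\ge2m+\nu$, and then $K\ge2$ with $K^{\delta'}\ge L$.

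With probability at least $1-Cr^\nu$, each round multiplies the number of occupied cubes by at most $K^{\delta'}$. There are then at most $C(1+R)^mr^{-m\delta'}r^{-\delta'}$ occupied cubes at the end. By (10), or by separation, each holds at most $Cr^{-\delta'}$ members of an $r$-separated subset. □

Now put $\epsilon=1/30$ and $v_-=n^{-(1-3\epsilon)/(1+2\beta_0)}$. Let $v_+$ be the least $v\ge1$ at which (6) gives $w=n^{-\epsilon}$. A *regular frame* is one in which $E_0$ is the contour ellipsoid of volume $v\in[v_-,v_+]$, $\lambda=nf(v)$, and $h,w$ are given by (6).

By (ii) and (iii), $h+w\le Cn^{-\epsilon}$ in every regular frame, and $\gamma$ varies by a bounded factor on $[v/2,2v]$. So, uniformly over regular frames, $np/\lambda\to1$ and $|np-\lambda|\asymp\lambda\gamma(v)|t|$ on the shell $|t|\le h\log^3n$.

Replace $t$ by the radial coordinate $s$ that vanishes on $\partial E_0$ and makes $\mu=w^{-2}du\,ds$. On the shell, $ds/dt=(1+o(1))/h$. The boundary of $E_\theta$ is a graph $s=s_\theta(u)$, and $s_\theta$ is Lipschitz in $\theta$. Put

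$$Z_n(\theta,b)=w\,\bar\eta\{s\le s_\theta(u)+b\}-w\,\bar\eta(E_0).$$

For $1\le R\le\log^2n$, let $\omega(r)$ be the modulus of continuity of $Z_n$ on $\|\theta\|\le R$, $|b|\le CR$. The sets involved are covered by $(CR/r)^{m+1}$ brackets of $du\,ds$-measure $r$. Bernstein's inequality with bracketing (Massart 2007, Theorem 6.8, in its Poisson limit) therefore gives

$$\mathbf P\{\omega(r)>C(\sqrt{ry}+wy)\}\le e^{-y}\qquad\big(r\le CR,\ \ y\ge\log(2+R/r)\big).\tag{11}$$

**5.2. Lemma:** *In a regular frame, outside a negligible event, every EME $E$ at a level $|a|\le T$ satisfies $\mu(E\triangle E_0)\le Cw^{-2}\log n$ and has its parameter in $\mathcal D_{C\log n}$. For $1\le R\le\log^2n$, the probability that one of these parameters is outside $\mathcal D_R$ is at most $Ce^{-cR^3}$ plus a negligible term.*

**Proof:** Let $D=E\triangle E_0$ and $M=\mu(D)+\lambda V(D)$. Outside the shell $|t|\le h\log n$, monotonicity of $f$ gives $|np-\lambda|\ge cw(\log n)(np+\lambda)$. Compare the scores of $E$ and $E_0$ and use (9):

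$$cw\log n\,\big(M-Cw^{-2}\log n\big)\le\int_D|np-\lambda|\le2\sqrt M\log n+2\log^2n+CwM.$$

Hence $M\le Cw^{-2}\log n$ and $V(D)\le Cvh\log n$. This proves the first statement.

For the second, $Y_a(\theta)\le Z_n(\theta,0)-c\|\theta\|^2+C\|\theta\|$, while $Y_a\ge0$ at a maximizer. On each dyadic shell $R'/2<\|\theta\|\le R'\le C\log n$, apply (11) with $r=R'$ and $y=cR'^3$, and add the bounds. □

**5.3. Lemma:** *In a regular frame, for $1\le R\le\log^2n$,*

*(a) $\mathbf P\{\mathcal V_R\text{ is not }r\text{-separated}\}\le CR^mr^{1/4}$ for all $r>0$;*

*(b) $\|\#\mathcal V_R\|_{L^k}\le C_kR^{2m}$ for all $k\ge1$;*

*(c) for fixed $R$ and $0<\delta\le1$, with probability at least $1-C_R\delta$, each member of $\mathcal V_R$ is a maximizer over $\mathcal D_R$ throughout some interval of levels $[a,a+\delta]$ with $|a|\le T$.*

**Proof:** Fix $\theta\in\mathcal D_R$, $r\le2R$ and $0<\tau\le1/2$. Choose $r_1=Cr$ so that $|s_{\theta'}-s_\theta|\le r_1$ whenever $\|\theta'-\theta\|\le r$. Define a map $\Psi$ along rays in terms of $b=s-s_\theta(u)$. It sends $[0,r_1]$ linearly onto $[0,(1+\tau)r_1]$, sends $[r_1,2r_1]$ linearly onto $[(1+\tau)r_1,2r_1]$, and fixes all other points. Since $\Psi$ fixes $E_\theta$ and moves points only outward, if $\theta$ is a maximizer at level $a$ for $\eta$, then it is one for $\Psi\eta$.

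Let $\theta'\in\mathcal D_R$ be within $r$ of $\theta$, and put $\theta''=c_1\tau\theta+(1-c_1\tau)\theta'$. We claim that $\Psi^{-1}E_{\theta'}\subset E_{\theta''}$ if the constant $c_1$ is small. Note that

$$\Phi_{h\theta''}=c_1\tau\,\Phi_{h\theta}+(1-c_1\tau)\,\Phi_{h\theta'}.$$

Suppose $\Psi x\in E_{\theta'}$, so that also $x\in E_{\theta'}$. If $x\in E_\theta$, both terms are nonpositive at $x$. Otherwise $0<b\le r_1$, and $\Psi$ increases $b$ by $\tau b$. Each of these functions has $\partial\Phi/\partial s\asymp h$ on the shell. Therefore $\Phi_{h\theta}(x)\le Chb$ and $\Phi_{h\theta'}(x)\le-ch\tau b$, which proves the claim.

If $\theta$ is a maximizer at level $a$, the claim and the convexity of volume give

$$\begin{aligned}(\Psi\eta)(E_{\theta'})-(\Psi\eta)(E_\theta)&\le\eta(E_{\theta''})-\eta(E_\theta)\\&\le\lambda e^{-aw}\,[V(E_{\theta''})-V(E_\theta)]\\&\le(1-c_1\tau)\,\lambda e^{-aw}\,[V(E_{\theta'})-V(E_\theta)].\end{aligned}\tag{12}$$

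Let $S_1=\{0<b\le(1+\tau)r_1\}$ and $S_2=\{(1+\tau)r_1<b\le2r_1\}$. The law of $\Psi\eta$ has the density $\Lambda_\theta=(1+\tau)^{-\eta(S_1)}(1-\tau)^{-\eta(S_2)}$ with respect to that of $\eta$. Since $\mathbf E\log\Lambda_\theta\le0$,

$$\log\Lambda_\theta\le2\tau\big(|\bar\eta(S_1)|+|\bar\eta(S_2)|\big)\le4\tau w^{-1}\omega(2r_1).$$

Suppose $\mathcal V'\subset\mathcal V_R$ is defined so that $\theta\in\mathcal V_R(\eta)$ implies $\theta\in\mathcal V'(\Psi\eta)$, where $\Psi$ is the map belonging to $\theta$. Count ellipsoids by their bases. The Mecke formula (Last and Penrose 2017, Theorem 4.4) gives

$$\mathbf E\,\#\mathcal V_R=\sum_j\frac1{j!}\int\mathbf P\{\theta(S)\in\mathcal V_R(\eta+S)\}\,\mu^j(dS),$$

where $S$ runs over $j$-tuples that form a basis of some $E_{\theta(S)}$ with $\theta(S)\in\mathcal D_R$. The map $\Psi$ fixes $S$, and $\Lambda_{\theta(S)}$ does not count the points of $S$. So the integrand is at most $\mathbf E[\Lambda_{\theta(S)};\ \theta(S)\in\mathcal V'(\eta+S)]$. A second use of the formula gives $\mathbf E\,\#\mathcal V_R\le\mathbf E\sum_{\mathcal V'}\Lambda_\theta$. Hence

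$$\mathbf P\{\mathcal V'\ne\mathcal V_R\}\le\|\#\mathcal V'\|_{L^2}\,\big\|\exp\big(4\tau w^{-1}\omega(2r_1)\big)-1\big\|_{L^2}.\tag{13}$$

For (a), we may assume that $r$ is small, that $r\le1/R$, and by (10) that $r\ge cw^2$. Take $\tau=3Tw/c_1$. Let $\mathcal V'$ consist of the $\theta\in\mathcal V_R$ such that $Y_T(\theta)>Y_T(\theta')$ for every $\theta'\in\mathcal D_R$ within distance $r$ that has larger volume. By (12) this choice is allowed.

Such a $\theta'$ loses to $\theta$ at every level $a\le T$, so $\mathcal V'$ is $r$-separated. Lemma 5.1 and the crude bound $(CR/r)^m$ give $\|\#\mathcal V'\|_{L^2}\le CR^mr^{-1/8}$. By (11), the last factor in (13) is at most $C\sqrt r\log(1/r)$. This proves (a).

Part (a) and Lemma 5.1 give $\mathbf P\{\#\mathcal V_R>CR^mr^{-\delta}\}\le CR^mr^{1/4}$ for all $r\le1$. Taking $\delta<1/(4k)$ proves (b).

For (c), take $r=2R$ and $\tau=\delta w/c_1$, and let $\mathcal V'$ be the members with the stated property. This choice is allowed: (12) controls larger competitors up to level $a+\delta$, and smaller competitors only lose ground as $a$ increases. Now (13), (b) and (11) give the bound $C_R\delta$. □

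The remaining levels need a separate argument, because near the mode the EME need not resemble a contour.

**5.4. Lemma:** *For the sample of size $n$, the expected number of kinks at levels $\lambda\le nf(v_+)$ or $\lambda\ge nf(v_-)$ is $O(n^{4\epsilon})=o(n^{1/6})$.*

**Proof:** Use the regular frame at $v_+$. By (3), the number of kinks at lower levels is at most the number of points outside an EME at level $nf(v_+)$. Condition (iii) gives $\gamma(v)-1\ge c\gamma(v_+)$ for $v\ge v_+$. Integrating, $\mu(E_0^c)\le C\lambda v_+/\gamma(v_+)=Cw^{-3}$. With Lemma 5.2 and (9), the number of points outside is at most $Cn^{3\epsilon}$, except on a negligible event.

For the high levels put $\lambda_0=nf(0+)$ and $\lambda_1=nf(v_-)$. By (ii),

$$1-\lambda_1/\lambda_0\le Cv_-^{\beta_0}=Cn^{3\epsilon/2}(nv_-)^{-1/2}\to0.$$

Work outside the negligible events of (9) and Lemma 5.2. An EME $E$ at a level $\lambda'\ge\lambda_1$ has $V(E)\le2v_-$. Those with $\lambda_0V(E)\le n^\epsilon$ contain at most $2n^\epsilon$ points, so there are $O(n^\epsilon)$ of them with positive volume.

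For the others put $k=\lambda_0V(E)$. The score is nonnegative, so $\lambda'V(E)\le\mu(E)+2\sqrt k\log n$. Consequently

$$\lambda'\le\lambda_0(1+2k^{-1/2}\log n),\qquad\mu(E)\ge(1-o(1))\,\lambda_0V(E).$$

Fix a ball $B$ about the mode with $np\ge\frac34\lambda_0$ on $2B$. The second inequality puts all but a fraction $o(1)$ of $E$ in $\frac12B$, and convexity then gives $E\subset B$. From here on we use only that $E$ is a covering ellipsoid that maximizes the score among ellipsoids in $2B$. The resulting count depends only on the points in $2B$, so by (8) it suffices to bound its Poisson expectation.

Fix a small $\delta_0$. Split the ellipsoids in $B$ into $O(\log n)$ classes

$$\mathcal K=\{E\subset B:k\le\lambda_0V(E)\le(1+\delta_0)k\},\qquad n^\epsilon\le k\le Cnv_-.$$

For each class, cover the relevant levels by $O(n^{3\epsilon/2})$ windows $\{\lambda e^{-aw}:|a|\le1\}$, with $w=k^{-1/2}$ and $\lambda/\lambda_0\to1$. It suffices to show that one class and one window contribute $O(n^{2\epsilon})$.

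Take a maximal $\delta_0$-separated net in $\mathcal K$ for the distance $\lambda_0V(E\triangle E')/k$. It has at most $n^C$ members, since all semi-axes lie between $c/n$ and $C$. By Section 2, any ellipsoid of $\mathcal K$ is within $9\delta_0$ of at most $C$ members. Call a member $E_0$ occupied if one of the maximizers being counted is within $\delta_0$ of it.

In the frame based on $E_0,\lambda,w$ we have $h\asymp1$. Lemma 5.1 with $R=c_0/h$ and $r=n^{-2}$, together with (10), shows that each $E_0$ accounts for at most $n^\epsilon$ maximizers outside a negligible event. It remains to show that the expected number of occupied members is $O(n^\epsilon)$.

Let $F(E_0)$ be the event that all maximizers over $\mathcal K$ at the single level $\lambda$ lie within $9\delta_0$ of $E_0$. Then $\sum\mathbf PF(E_0)\le C$. Suppose $E_0$ is occupied by $E$, and let $E'\in\mathcal K$ be farther than $9\delta_0$ from $E_0$. At level $\lambda$, the score of $E'$ exceeds that of $E$ by at most $C\sqrt k$. Also

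$$\mu(E_0\setminus E')\ge3\delta_0k,\qquad\mu(E_0\setminus E)\le\delta_0k.$$

Add an independent Poisson process $\eta'$ with intensity $Mw\mu$ on $E_0$. By the uniform law of large numbers for ellipsoids, with probability at least $1/2$ we have $\eta'(E)-\eta'(E')\ge M\delta_0\sqrt k$ for all such pairs. If the constant $M$ is large, $\eta+\eta'$ then lies in $F(E_0)$.

The likelihood ratio of $\eta+\eta'$ to $\eta$ has bounded moments of every order, because $w^2\mu(E_0)\le2$. Hölder's inequality gives $\mathbf P\{E_0\text{ is occupied}\}\le C_\delta(\mathbf PF(E_0))^{1-\delta}$ for every $\delta\in(0,1)$. The sum over the net is at most $C_\delta n^{C\delta}$, which is $O(n^\epsilon)$ for small $\delta$. □

## 6 Proofs of Theorems 4.1, 3.1 and 4.2

**Proof of 4.1:** We allow $v$ to vary with $n$ in a compact subset of $(0,\infty)$. For bounded $\theta$ we have $s_\theta\to\theta$, and $np=\lambda(1-(1+o(1))\gamma(v)t)$ on the relevant shell. The central limit theorem for Poisson counts, with (11) for tightness, gives

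$$Y_a(\theta)\to Z(\theta)-\tfrac12\|\theta\|_2^2+a\bar\theta$$

in distribution, uniformly on compact sets of $(a,\theta)$. By Lemma 5.2 and the continuous mapping theorem for the argmax (Kim and Pollard 1990, Theorem 2.7), the finite-dimensional distributions of $\Theta_n$ converge to those of $\Theta$, jointly with $Z_n(\cdot,0)\to Z$.

By Lemmas 5.2 and 5.3(b), the list of jump times and values of $\Theta_n$ on $[-T,T]$ is tight. By parts (a) and (c) of Lemma 5.3, every subsequential limit has nonzero jumps at distinct times. It defines a right-continuous step process with the finite-dimensional distributions of $\Theta$, apart from countably many times.

Uniqueness in (5) makes $\Theta$ continuous in probability. So this step process is a version of $\Theta$ on $(-T,T)$ and has no fixed jump times there. That identifies the limit of the lists on every smaller interval. Lemmas 5.2 and 5.3(b) also bound all moments of the number of jumps, as in (14) below, so these moments converge.

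For the sample of size $n$, apply (8) to the shell $|t|\le h\log^3n$. Its probability tends to zero, so the density in (8) tends to one in probability. □

**Proof of 3.1:** Start at $v_1=v_-$ and define $v_{j+1}$ by $f(v_{j+1})=f(v_j)e^{-w_j}$, for as long as $v_j\le v_+$. In the regular frame at $v_j$, let $\xi_j$ be the number of kinks at levels $a\in(0,1]$. By Lemma 5.4 it suffices to treat $\sum\xi_j$.

*Local approximation.* Let $\xi_j^R$ be the number of $a\in(0,1]$ at which two members of $\mathcal V_R$ maximize $Y_a$ over $\mathcal D_R$. It is at most $\#\mathcal V_R$, and it depends only on the points in the shell $|t|\le CRh_j$. It equals $\xi_j$ when all the EME's in the window have parameters in $\mathcal D_R$.

Compare successive dyadic radii up to $\log^2n$, using Lemmas 5.2 and 5.3(b) and the Cauchy–Schwarz inequality. On negligible events, bound the counts by $\eta(\mathbb R^d)$. This gives

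$$\|\xi_j\|_{L^k}\le C_k,\qquad\|\xi_j-\xi_j^R\|_{L^k}\le C_k(e^{-R}+n^{-1})\qquad(1\le R\le\log^2n).\tag{14}$$

We have $\log(v_{j+1}/v_j)\asymp h_j$, with ratio tending to one on compact sets. Also $h_j$ varies by a bounded factor over $\log^3n$ steps. Hence the sequence $(\xi_j^R)$ is $CR$-dependent, and (14) gives

$$|\operatorname{cov}(\xi_i,\xi_j)|\le C(e^{-c|i-j|}+n^{-1}).\tag{15}$$

For the remainders $\xi_j-\xi_j^R$, the same bound holds with $\max(R,|i-j|)$ in place of $|i-j|$.

*Means and variances.* For $G\subset(0,\infty)$ let $I(G)$ be the integral (2) over $G$, and put $N^G=\sum_{v_j\in G}\xi_j$. Note that $1/(vh)=n^{1/3}(f'^2/f)^{1/3}$. So if $G$ is an interval, $N^G$ has at most $1+Cn^{1/3}I(G)$ terms, and

$$\mathbf EN^G+\operatorname{var}N^G\le C\big(1+n^{1/3}I(G)\big).\tag{16}$$

Now let $G=[1/g,g]$ with $g>1$. The number of terms is then asymptotic to $n^{1/3}I(G)$. By the preceding proof and (14), uniformly over $v_j\in G$,

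$$\mathbf E\xi_j\to\kappa_d,\qquad\operatorname{cov}(\xi_j,\xi_{j+i})\to\operatorname{cov}\big(\Xi(0,1],\Xi(i,i+1]\big).$$

With (15), $n^{-1/3}\mathbf EN^G\to\kappa_dI(G)$ and $n^{-1/3}\operatorname{var}N^G\to\sigma_d^2I(G)$.

*Normality.* Let $\zeta_j$ be the value of $\bar\eta$ on the shell between the contours $v_j$ and $v_{j+1}$. Let $B$ be the union of these shells over $v_j\in[1/(2g),2g]$. The variables $n^{-1/3}\zeta_j$ in this range have bounded moments. Apply the central limit theorem for finitely dependent arrays to $\xi_j^R$ and $n^{-1/3}\zeta_j$, and then let $R\to\infty$ using the bound on the remainders. It follows that

$$\big(n^{-1/6}(N^G-\mathbf EN^G),\ n^{-1/2}\bar\eta(B)\big)$$

is asymptotically bivariate normal.

The limiting covariance is zero. Indeed, $\operatorname{cov}(\xi_j,n^{-1/3}\zeta_i)$ obeys the bound (15), and for each $K$,

$$\sum_{|i|\le K}\operatorname{cov}(\xi_j,w_j\zeta_{j+i})\to\mathbf E\big[\Xi(0,1]\,(Z(K+1)-Z(-K))\big].$$

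Replacing $Z(\theta)$ by $Z(1-\theta)-Z(1)$ preserves the law of $Z$ and turns $\Theta(a)$ into $1-\Theta(1-a)$. This preserves the first factor and changes the sign of the second, so the expectation vanishes.

*Fixed sample size.* Outside a negligible event, $N^G$ is a function of the points in $B$. By the local limit theorem, the density (8) differs uniformly by $o(1)$ from a bounded continuous function of $n^{-1/2}\bar\eta(B)$. Asymptotic independence shows that $N^G$, centered at its Poisson mean and divided by $n^{1/6}$, has the limit $N(0,\sigma_d^2I(G))$ for the sample too. It remains bounded in $L^2$.

Apply (8) separately to the sums over $v_j<1/g$ and over $v_j>g$. For the first use the contour ellipsoid of volume 2, and for the second use the complement of the one of volume $1/2$. By (16), their mean squared deviations from their Poisson means are at most $C(1+n^{1/3}I(G^c))$, where $C$ does not depend on $g$.

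Let $b_n$ be the Poisson mean of $\sum\xi_j$, and let $g\to\infty$. Then $b_n/n^{1/3}\to\kappa_dI$. Moreover $n^{-1/6}(N_n-b_n)$ converges to $N(0,\sigma_d^2I)$, and its mean tends to zero. These are the asserted limits.

*Positivity.* If $\kappa_d$ were zero, $\Theta$ would be constant, contrary to the stationarity of $\Theta(a)-a$. For $\sigma_d$ we use an argument of the kind in Aizenman, Goldstein and Lebowitz (2001).

Suppose $\sigma_d=0$. The covariances decay exponentially by (15), so $\Xi(0,a]-\kappa_da$ is bounded in $L^2$. This is a cocycle for the shifts $\vartheta_a$ of the white noise, and a bounded cocycle in a Hilbert space is a coboundary. So it equals $X\circ\vartheta_a-X$ for some $X\in L^2$. Since $\Xi$ takes integer values,

$$\mathbf E\big[e^{2\pi iX\circ\vartheta_a}\,e^{-2\pi iX}\big]=e^{-2\pi i\kappa_da}.$$

The shifts are mixing, so the left side converges as $a\to\infty$. The right side does not, because $\kappa_d>0$. □

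**Proof of 4.2:** We use Gaussian integration by parts, as Meyer and Woodroofe (2000) did for the number of pieces in monotone regression.

Let $F\subset\mathcal Q$ be a finite set that contains 0 and whose members have distinct means. Let $\Theta^F(a)$ be the maximizer in (5) over $F$. For distinct $\theta,\theta'\in F$, let $\rho_{\theta\theta'}(a)$ be the density at zero of the difference of their objective values, multiplied by the conditional probability that both are maximal given that they tie. Three distinct indicator functions are never collinear, so a third tie has conditional probability zero.

The divergence theorem, applied on the polyhedra where each $\theta$ wins, gives

$$\mathbf EZ(\Theta^F(a))=\sum_{\{\theta,\theta'\}}\|\theta-\theta'\|_1\,\rho_{\theta\theta'}(a).$$

The probability of a jump between $\theta$ and $\theta'$ in $da$ is $|\bar\theta-\bar\theta'|\,\rho_{\theta\theta'}(a)\,da$. So for $\Theta^F$ the left side of (7) equals $\int_0^1\mathbf EZ(\Theta^F(a))\,da$.

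Let $F$ increase to a dense set. Then $\Theta^F(a)\to\Theta(a)$ almost surely for each $a$. For $a\in[0,1]$ all these maximizers lie in $\{Z(\theta)+|\bar\theta|\ge\frac12\|\theta\|_2^2\}$, on which $\sup|Z|$ is integrable by Gaussian concentration and scaling. By dominated convergence and stationarity, the integral tends to $\mathbf EZ(\Theta(0))$.

Isolate a jump $\Delta$ of $\Theta$ between two rational times. The jumps $\Delta_l$ of $\Theta^F$ between those times satisfy

$$\sum_l\frac{\|\Delta_l\|_1}{\bar\Delta_l}\ \ge\ \frac{\|\sum_l\Delta_l\|_1}{\sum_l\bar\Delta_l}\ \to\ \frac{\|\Delta\|_1}{\bar\Delta},$$

where the limit is infinite if $\bar\Delta=0$. By Fatou's lemma the left side of (7) is at most $\mathbf EZ(\Theta(0))$. In particular $\bar\Delta>0$.

By Brownian scaling, $\phi(y)=\mathbf E\max[yZ(\theta)-\frac12\|\theta\|_2^2]$ equals $y^{4/3}\phi(1)$. Differentiating at $y=1$ gives $\mathbf EZ(\Theta(0))=\frac43\phi(1)$, which rearranges to $\mathbf EZ(\Theta(0))=2\mathbf E\|\Theta(0)\|_2^2$. This proves (7).

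Now let $d\ge2$. Choose $\theta^*\in\mathcal Q$ that changes sign and has positive mean, and put

$$\Pi(\theta)=\int\min(|\theta|,\,|\theta-\theta^*|,\,1)\,du.$$

If $\Pi(\theta)=0$, then $\theta(\theta-\theta^*)=0$ on $\mathbb S$. The sphere is connected and these functions are analytic, so $\theta=0$ or $\theta=\theta^*$.

Replace $Z$ by $Z-M\Pi$ and let $M\to\infty$. The maximizer in (5) tends to the better of $0$ and $\theta^*$. With positive probability this is $0$ at $a=0$ and $\theta^*$ at $a=1$. But $Z-M\Pi$ arises from a square-integrable shift of $W$, so its law is equivalent to that of $Z$. Therefore $\Theta(1)-\Theta(0)$ changes sign with positive probability.

Since every jump has positive mean, some jump must then change sign. Its weight in (7) exceeds 1, and all weights are at least 1. This gives the strict inequality for $\kappa_d$.

Finally, changing sign is an open condition. By the proof of Theorem 4.1 and (4), each window with $v_j\in[1,2]$ contains a pair of consecutive vertices that are not nested, with probability bounded away from zero. The indicators of these events obey (15), by the same local approximation. There are of order $n^{1/3}$ such windows, so Chebyshev's inequality and (8) complete the proof. □
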